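# Sample size for fitting mixing Batch Markov modulated Poisson processes with bounded, separated rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many events are needed to fit a stationary Batch Markov modulated Poisson process (*BMMPP*) of any fixed order. We assume that the transition rates are bounded, that the event rates are bounded away from zero and infinity and separated between states, and that the spectral gap is bounded below. States may be arbitrarily rare. For each such process the answer is $1/V$, where $V$ is the minimum over the states of the mean square of the conditional probability of the state given the past events. With slightly more events, maximum likelihood recovers all the rate matrices. With slightly fewer, the process cannot be distinguished from another whose matrices differ by a fixed amount. Under the same assumptions, any method based on a fixed list of polynomial moments needs order $1/\pi_*^2$ events, where $\pi_*$ is the smallest stationary probability. This can be almost the square of $1/V$. Finally, the coefficient of variation and the autocorrelations do not determine the required sample size.

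**Keywords:** Batch Markov modulated Poisson process, sample size, hidden Markov models, filtering, maximum likelihood, moments matching.

## 1. Introduction

This work studies how long a trace must be before a *BMMPP* can be fitted to it. The process belongs to the Batch Markovian arrival processes of Neuts (1979) and Lucantoni (1991). A hidden Markov chain with $m$ states sets the rates at which batches of sizes $1,\dots,K$ occur, and only the inter-event times and batch sizes are observed. Identifiability was studied by Rydén (1996) and Yera et al. (2019b). Fitting is usually done through the likelihood (Rydén, 1994; Breuer, 2002; Klemm et al., 2003) or through moments.

Yera et al. (2019a) characterize the two-state process by $2(K+1)$ moments, derive a fitting algorithm, and compare it with likelihood-based fitting. They leave two questions open: inference for $m\ge3$, and the sample size that estimation requires. Following Ramírez-Cobo et al. (2017), they choose the sample size according to the coefficient of variation of the inter-event times, and suggest a link with the first-lag autocorrelation.

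The general theory of hidden Markov models does not settle the sample size question. Asymptotic normality (Bickel et al., 1998) does not say when the asymptotic regime begins. Finite-sample upper bounds are known for spectral and likelihood methods (Anandkumar et al., 2012; Lehéricy, 2021), and Pham et al. (2026) study recovery rates under exact and over-specification. The closest results we know are those of Abraham et al. (2023a,b) for two states in discrete time. They find worst-case sample sizes of order $\delta^{-2}$ in a lower bound $\delta$ on the transition probabilities, with matching lower bounds near independence. Here we seek the sample size of each individual process, of any order. Its states may be rare on many different scales and may conceal or announce one another.

Our first contribution is a characterization of that sample size. With $J$ the hidden chain, define

$$V_i=E\Big[P\big(J(0)=i\mid \text{events in }(-\infty,0]\big)^2\Big],\qquad V=\min_i V_i. \tag{1}$$

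Assume that the rates are bounded and separated and that there is a spectral gap, as specified in (A1)–(A3) below. Then the number $n$ of events needed to determine the rate matrices to a small fixed accuracy satisfies

$$\frac{c}{V\log^3(2/V)}\le n\le \frac{C\log(2/V)}{V}. \tag{2}$$

The constants do not depend on how small the transition rates or stationary probabilities are. Maximum likelihood attains the upper bound. Its error is also controlled by a quantity computed from the fitted model, and that result needs no spectral gap.

Our second contribution is the corresponding result for moments matching. Under the same assumptions, every fixed list of polynomial moments needs order $\pi_*^{-2}$ events, and one list achieves this order. We also exhibit two processes with the same inter-event distribution and autocorrelations whose sample sizes differ almost quadratically.

Several tools are borrowed. The martingale treatment of the likelihood is in the tradition of van de Geer (1995). Interpolating polynomials are standard for finite mixtures (Wu and Yang, 2020). Our forgetting lemma combines the observability viewpoint of van Handel (2009) with the exterior-power argument that Benoist et al. (2019) use for quantum trajectories. For independent mixtures, it is known that a rare component can be detected before it affects averages (Donoho and Jin, 2004).

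Section 2 describes the process. Section 3 proves (2), and Section 4 treats moments matching. Section 5 gives conclusions and open problems.

## 2. Description of the stationary $BMMPP_m(K)$

### 2.1. Parameters and assumptions

Let $J$ be a Markov chain on $\{1,\dots,m\}$, $m\ge2$, with generator $Q=(q_{ab})$. In state $a$, batches of size $k$ occur at rate $d_k(a)$. Write $d(a)=(d_1(a),\dots,d_K(a))$ and $\theta=(Q,d)$. The rate matrices are $D_k=\operatorname{diag}(d_k(a))$ for $k\ge1$ and $D_0=Q-\sum_{k\ge1}D_k$. The column of ones is $\mathbf e$.

Fix an integer $H\ge2$ and consider three conditions.

- **(A1)** $q_{ab}\le H$ for $a\ne b$, and $1/H\le d_k(a)\le H$ for all $a,k$.
- **(A2)** $\|d(a)-d(b)\|_\infty\ge1/H$ for $a\neq b$.
- **(A3)** $Q$ is irreducible, and its nonzero eigenvalues have real part at most $-1/H$.

Let $\Theta(H)$ be the set where all three hold. Let $\pi$ be the stationary vector of $Q$ and $\pi_*=\min_i\pi_i$. Since $\pi_i^2\le V_i\le\pi_i$, we have $\pi_*^2\le V\le\pi_*$.

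The sample consists of the first $n$ pairs $(T_j,B_j)$ of inter-event times and batch sizes, and $S_n=T_1+\dots+T_n$. Observation starts at time $0$, with $J(0)\sim\pi$ unless stated otherwise. The distance $\Delta(\theta,\theta')$ is the largest absolute difference between corresponding entries of $D_0,\dots,D_K$, minimized over relabellings of the states. Total variation distance is denoted by TV.

Constants $c,C>0$ depend only on $m,K,H$ and may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when also $y\lesssim x$. The lemmas will also be applied with $2mH$ in place of $H$.

### 2.2. Windows and time reversal

Let $Y_j$ be the record of events in the window $(j-1,j]$, let $|Y_j|$ be their number, and put $Y_{j:l}=(Y_j,\dots,Y_l)$. Densities and integrals of records refer to the law of $K$ independent unit-rate Poisson processes. Let $M_{ab}(y)$ be the density of $\{Y_1=y,\ J(1)=b\}$ given $J(0)=a$. These matrices multiply over consecutive windows.

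We write $\kappa_j$ for $C^{1+|Y_j|}$, where again $C$ may change. Thus a power of $\kappa_j$ is still written $\kappa_j$. Its expectation is bounded, both under the reference law and given the hidden path. Under (A1), the windows are independent given the hidden path, and the density of $Y_j$ lies between $1/\kappa_j$ and $\kappa_j$. In particular, entrywise,

$$\kappa_j^{-1}e^Q\le M(Y_j)\le\kappa_je^Q. \tag{3}$$

The time reversal of a stationary *BMMPP* is the *BMMPP* $(\tilde Q,d)$ with $\tilde q_{ab}=\pi_bq_{ba}/\pi_a$. The generator $\tilde Q$ has the diagonal and the spectrum of $Q$, so its rates are at most $mH$.

**Lemma 1.** *For $\theta\in\Theta(H)$, $\|e^{Qt}-\mathbf e\pi\|\lesssim e^{-ct}$, and $(e^Q)_{ab}\gtrsim\pi_b$ for all $a,b$.*

*Proof.* Consider all generators, irreducible or not, with rates at most $mH$ and with $m-1$ eigenvalues of real part at most $-1/H$. They form a compact set that contains $Q$ and $\tilde Q$, and $\pi$ is continuous on it. The resolvent of $Q-\mathbf e\pi$ is therefore uniformly bounded on a fixed contour in $\{\operatorname{Re}z\le-1/(2H)\}$ enclosing its spectrum. As $e^{(Q-\mathbf e\pi)t}=e^{Qt}-(1-e^{-t})\mathbf e\pi$, the first claim follows.

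Label the states so that $\pi_1\ge1/m$. On the corresponding compact subset, state $1$ is accessible from every state, so $(e^{Q/2})_{a1}\ge c$. The same holds for $\tilde Q$. Hence

$$(e^Q)_{ab}\ge(e^{Q/2})_{a1}(e^{Q/2})_{1b}=(e^{Q/2})_{a1}\frac{\pi_b}{\pi_1}(e^{\tilde Q/2})_{b1}\gtrsim\pi_b.\qquad\square$$

Let $f_a$ and $f_\pi$ be the densities of $Y_{1:l}$ when the chain starts from $a$ and from $\pi$. By (3) and Lemma 1,

$$f_\pi\le\kappa_1f_a. \tag{4}$$

## 3. Sample size characterization

### 3.1. The information in one window

The Hellinger distance $h$ between densities $f,f'$ is given by $h^2=1-\int\sqrt{ff'}$. The next lemma says that a window exposes an error in the parameters of a state in proportion to the initial probability of that state.

**Lemma 2.** *Let $\theta$ satisfy (A1) and (A2), and let $\theta'$ satisfy (A1). For initial laws $\nu,\nu'$, let $h$ be the Hellinger distance between the laws of $Y_1$ under $(\theta,\nu)$ and $(\theta',\nu')$.*

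*(a) There is a state $i$, depending only on $\theta$ and $\theta'$, such that $\nu_i\,\Delta(\theta,\theta')\lesssim h$ for all $\nu,\nu'$.*

*(b) If $\Delta(\theta,\theta')<1/(3H)$ and the labelling attains $\Delta$, then $\|\nu-\nu'\|\lesssim h$.*

*Proof.* Fix $r\le C$ and batch sizes $k_1,\dots,k_r$. The factorial moment density of such batches at times $s_1,\ s_1+s_2,\dots$ is

$$\nu e^{Qs_1}D_{k_1}\cdots e^{Qs_r}D_{k_r}\mathbf e.$$

Let $G(s)$ be the difference between this expression and its primed version. By the Cauchy–Schwarz inequality,

$$\int_{[0,1/r]^r}|G(s)|\,ds\le\int|y|^r|f-f'|\lesssim h.$$

By the Cayley–Hamilton theorem, $G$ satisfies in each variable a monic linear differential equation of order $2m$ with bounded constant coefficients. Every solution $g$ of such an equation obeys $|g(0)|+|g'(0)|\lesssim\int_0^{1/r}|g|$, by compactness of the coefficients and of the normalized initial values. Applying this to each variable in turn shows that $G$ and its first partial derivatives at $0$ are $O(h)$.

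The $D_k$, $k\ge1$, are diagonal and $Q\mathbf e=0$. So, for polynomials $\psi,\chi$ on $\mathbb R^K$ with bounded degrees and coefficients,

$$\Big|\sum_a\nu_a\psi(d(a))-\sum_a\nu'_a\psi(d'(a))\Big|\lesssim h, \tag{5}$$

$$\Big|\sum_{a,b}\nu_a\psi(d(a))q_{ab}\chi(d(b))-\sum_{a,b}\nu'_a\psi(d'(a))q'_{ab}\chi(d'(b))\Big|\lesssim h. \tag{6}$$

Put $\delta=1/(3H)$. Suppose that some $d(i)$ is at sup-distance at least $\delta$ from every $d'(b)$. Then (5) with $\psi(x)=\prod_b\|x-d'(b)\|_2^2$ gives $\nu_i\lesssim h$. Since $\Delta\lesssim1$, this proves (a) in that case.

Otherwise (A2) allows us to relabel $\theta'$ so that $\|d(a)-d'(a)\|_\infty<\delta$ for all $a$. This includes the situation in (b). The pairs $\{d(a),d'(a)\}$ are then at least $\delta$ apart. For each $a$, set

$$\omega_a(x)=\prod_{b\ne a}\|x-d(b)\|_2^2\,\|x-d'(b)\|_2^2,\qquad \chi_a=1-\Big(1-\frac{\omega_a}{\omega_a(d(a))}\Big)\Big(1-\frac{\omega_a}{\omega_a(d'(a))}\Big).$$

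The polynomial $\chi_a$ has bounded coefficients, equals $1$ on the $a$-th pair, and vanishes on the others. Use $\chi_a$ and $(x_k-d'_k(a))\chi_a$ in (5), and the pair $\chi_a,\chi_b$ in (6). This gives

$$|\nu_a-\nu'_a|\lesssim h,\qquad \nu_a|d_k(a)-d'_k(a)|\lesssim h,\qquad|\nu_aq_{ab}-\nu'_aq'_{ab}|\lesssim h.$$

The first inequality is (b). The first and third give $\nu_a|q_{ab}-q'_{ab}|\lesssim h$. For (a), take for $i$ a row that contains the largest discrepancy. $\square$

The same lemma yields exponential forgetting, without any mixing assumption.

**Lemma 3.** *Assume (A1) and (A2), with any initial law. Let $0\le Z\le1$ be determined by the hidden path and the events up to an integer time $j\ge0$. For $l\ge j+k$,*

$$E\big|E[Z\mid Y_{1:l}]-E[Z\mid Y_{1:j+k}]\big|\lesssim e^{-ck}.$$

*Proof.* Let $M$ be the matrix of $k$ windows and $\wedge^2M$ its matrix of $2\times2$ minors. With the operator norm, put $\Lambda_k=\int\|\wedge^2M\|^{1/2}$. Then $\Lambda_{k+k'}\le\Lambda_k\Lambda_{k'}$.

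Write row $a$ of $M$ as $f_au^a$, with $u^a$ a probability vector, and let $A_k=\int\sqrt{f_af_b}$. Lemma 2(b) with $\theta'=\theta$ gives

$$A_k-A_{k+1}\gtrsim\int\sqrt{f_af_b}\,\|u^a-u^b\|^2.$$

By Hölder's inequality,

$$\Lambda_k\lesssim\sum_{a,b}\int\sqrt{f_af_b}\,\|u^a-u^b\|^{1/2}\le\sum_{a,b}\Big(\int\sqrt{f_af_b}\,\|u^a-u^b\|^2\Big)^{1/4}.$$

Telescoping gives $\sum_k\Lambda_k^4\le C$. Hence $\Lambda_k\le1/2$ for some $1\le k\le C$, and submultiplicativity gives $\Lambda_k\lesssim e^{-ck}$.

Now condition on $Y_{1:j}$. Put $u_a=P(J(j)=a\mid Y_{1:j})$ and $z_a=E[Z1_{\{J(j)=a\}}\mid Y_{1:j}]\le u_a$. Let $M$ belong to the next $k$ windows, and set $x=zM$ and $w=uM$. Let $\beta$ be the column of densities of the remaining windows, given their initial state. The conditional mean of the difference in the statement is

$$\iint\Big|x\beta-\frac{x\mathbf e}{w\mathbf e}\,w\beta\Big|\lesssim\int\frac{\|x\wedge w\|}{w\mathbf e}\lesssim\int\|x\wedge w\|^{1/2}\lesssim\Lambda_k,$$

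because $\|x\wedge w\|\lesssim(w\mathbf e)^2$. $\square$

Applying Lemma 3 to the reversed process and letting $l\to\infty$ gives, for $\theta\in\Theta(H)$,

$$E\big[P(J(k)=i\mid Y_{1:k})^2\big]\ge V_i-Ce^{-ck}. \tag{7}$$

### 3.2. A sufficient sample size

Let $\nu^\circ$ be the uniform vector. Maximize the likelihood

$$\nu^\circ e^{D_0T_1}D_{B_1}\cdots e^{D_0T_n}D_{B_n}\mathbf e$$

over the compact set defined by (A1). Then round each transition rate and event rate up to a multiple of $1/n$, and call the result $\hat\theta$. It still satisfies (A1).

Let $u_j(i)=P(J(j)=i\mid Y_{1:j})$ be the true filter, and let $\hat u_j$ be the filter computed from $(\hat\theta,\nu^\circ)$. Define the *effective counts*

$$\mathcal N=\min_i\sum_{0\le j<S_n}u_j(i)^2,\qquad\hat{\mathcal N}=\min_i\sum_{0\le j<S_n}\hat u_j(i)^2.$$

The second is obtained from one forward pass through the data.

**Theorem 1.** *Let $\theta$ satisfy (A1), with any initial law, and let $n\ge2$. With probability at least $1-C/n$, the following statements hold.*

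*(a) If $\theta$ satisfies (A2), then $\mathcal N\,\Delta(\hat\theta,\theta)^2\le C\log n$.*

*(b) If $\hat\theta$ satisfies (A2), then $\hat{\mathcal N}\,\Delta(\hat\theta,\theta)^2\le C\log n$.*

*(c) If both do, then $|\hat{\mathcal N}^{1/2}-\mathcal N^{1/2}|\le C\sqrt{\log n}$.*

*Proof.* Fix $\theta'$ satisfying (A1), with any initial law. Let $R_t$ be its likelihood ratio to the true process on $[0,t]$. Let $h_j$ be the Hellinger distance between the two conditional laws of $Y_{j+1}$ given $Y_{1:j}$. Since $1-h_j^2\le e^{-h_j^2}$, the sequence $\sqrt{R_k}\exp(\sum_{j<k}h_j^2)$ is a supermartingale.

Stop it at $\sigma=\lceil S_n\rceil$. The sum $\sum_{j<\sigma}h_j^2$ is already known at time $S_n$. Both processes give conditional probability at least $e^{-KH}$ to the absence of events in $(S_n,\sigma]$. So the conditional mean of $\sqrt{R_\sigma}$ at time $S_n$ is at least $c\sqrt{R_{S_n}}$, and

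$$E\Big[\sqrt{R_{S_n}}\,\exp\Big(\sum_{j<S_n}h_j^2\Big)\Big]\le C. \tag{8}$$

The total event rate is at least $1/H$, so Chebyshev's inequality gives $P(S_n>2Hn)\le1/n$. Rounding up multiplies the weight of each hidden path by at least $e^{-(m+K)S_n/n}$. Replacing the true initial law by $\nu^\circ$ costs at most a factor $m$. Thus, when $S_n\le2Hn$, the pair $(\hat\theta,\nu^\circ)$ has $R_{S_n}\ge c$.

There are at most $(Hn+1)^{m(m+K)}$ possible values of $\hat\theta$. Apply Markov's inequality to (8) for each of them. With probability at least $1-C/n$, the selected value satisfies

$$\sum_{j<S_n}h_j^2\le C\log n.$$

Apply Lemma 2(a) with $\nu=u_j$ and $\nu'=\hat u_j$. The state $i$ is the same for every $j$, so summing squares proves (a). Exchanging the two processes proves (b).

If $\Delta<1/(3H)$, Lemma 2(b) gives $\sum_j\|u_j-\hat u_j\|^2\lesssim\log n$, and (c) follows from the triangle inequality. Otherwise (a) and (b) show that both counts are $O(\log n)$. $\square$

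**Remark 1.** Part (b) also checks the order. Suppose that the true process satisfies (A1) but has fewer than $m$ states. Add unreachable copies of one of its states. Any $\hat\theta$ satisfying (A2) is then at distance at least $1/(2H)$ from it. So, with probability at least $1-C/n$, the fit either violates (A2) or has $\hat{\mathcal N}\le C\log n$.

For the rest of this section, $\ell=\lceil C\log(2/V)\rceil$. The constant is chosen so that the error terms $Ce^{-c\ell}$ below are at most $V^2/4$.

**Theorem 2.** *For $\theta\in\Theta(H)$ and $n\ge2$,*

$$P\Big(\Delta(\hat\theta,\theta)>C\sqrt{\frac{\log n}{nV}}\Big)\le\frac Cn+C\exp\Big(-\frac{c\,nV}{\log(2/V)}\Big).$$

*Proof.* Fix $i$ and $j$, and write $u=u_{j+2\ell}(i)$. Let $w=P(J(j+2\ell)=i\mid Y_{j+\ell+1:j+2\ell})$. Since $u^2\ge2uw-w^2$, Lemma 1 and (7) give

$$E[u^2\mid Y_{1:j}]\ge E\big[2w1_{\{J(j+2\ell)=i\}}-w^2\mid Y_{1:j}\big]\ge Ew^2-Ce^{-c\ell}\ge V/2.$$

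Hence $E[e^{-u^2}\mid Y_{1:j}]\le e^{-V/4}$.

Put $\tau=\lfloor n/(2KH)\rfloor$ and $X=\sum_{j<\tau}u_j(i)^2$. Iterate the last bound within each residue class modulo $2\ell$, and combine the classes by convexity. This gives $Ee^{-X/(2\ell)}\le2e^{-\tau V/(8\ell)}$, and therefore

$$P(X\le\tau V/8)\le2e^{-\tau V/(16\ell)}.$$

The total event rate is at most $KH$, so $P(S_n<\tau)\le4/n$. A union bound over $i$ yields

$$P(\mathcal N<cnV)\le C/n+Ce^{-cnV/\ell}. \tag{9}$$

Theorem 1(a) completes the proof. $\square$

### 3.3. A necessary sample size

Definition (1) uses only the past, although an estimator also sees what follows each visit to a state. The next theorem shows that this extra information cannot reduce the sample size beyond logarithmic factors.

**Theorem 3.** *There are $c,c_0>0$ with the following property. If $\theta\in\Theta(H)$, $n\ge1$ and $nV\log^3(2/V)\le c$, then there is $\theta'\in\Theta(2mH)$ with $\Delta(\theta,\theta')\ge c_0$ such that the two laws of the sample are within $1/10$ in total variation.*

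In particular, every estimator has error at least $c_0/2$ with probability at least $0.45$ under one of the two processes.

*Proof.* The hypothesis makes $V$ as small as we wish. Let $V_i=V$ and label the states so that $\pi_1\ge1/m$. Then $\pi_i\le\sqrt V$, so $i\ne1$ and $\pi_i\ell\le1$. Choose $\tau=\lceil Cn\rceil$ so that $P(S_n>\tau)\le1/100$ throughout $\Theta(2mH)$. It suffices to bring the laws of $Y_{1:\tau}$ within $1/20$.

**Step 1: a family of reversed processes.** Time reversal preserves total variation between stationary records, so we work with $\tilde Q$. For the reversed process, $V$ is the mean square of the conditional probability of $J(0)=i$ given the *future* events.

Write $\tilde q_{1i}=z_0\pi_i$, where $z_0=q_{i1}/\pi_1\le mH$. For $0\le z\le mH$, obtain $Q_z$ from $\tilde Q$ by setting this entry to $z\pi_i$ and adjusting the diagonal. Call a jump from $1$ to $i$ *special*. Let $P^z$ be the law of $Y_{1:\tau}$ under $(Q_z,d)$ started from $\pi$. We claim that

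$$\mathrm{TV}(P^z,P^{z'})\lesssim\sqrt{\tau V\ell^3}+\tau V,\qquad z,z'\in[0,mH]. \tag{10}$$

For $z,z'\le V$, coupling the chains gives the bound $\tau V$. It remains to treat the range $z\ge V$.

**Step 2: the score.** The complete-data score for $\log z$ is $\sum_{j\le\tau}s_j$. Here $s_j$ is the number of special jumps in window $j$, minus $z\pi_i$ times the time spent in state $1$ in that window. The $s_j$ are martingale differences. The observed score is $\sum_j\zeta_j$, with $\zeta_j=E[s_j\mid Y_{1:\tau}]$.

For $k\ge1$,

$$|E\zeta_j\zeta_{j+k}|=\big|E\big[(\zeta_j-E[s_j\mid Y_{1:j+k-1}])\,s_{j+k}\big]\big|\lesssim e^{-ck}. \tag{11}$$

To obtain the inequality, truncate $s_j$ at $\pm k$ and use Lemma 3 and Cauchy–Schwarz. The truncation error is exponentially small, since the number of special jumps in a window is dominated by a Poisson variable of mean $z\pi_i$.

Let $A_j$ be the event that window $j$ contains a special jump. The same domination gives $E(s_j-1_{A_j})^2\lesssim z^2\pi_i^2\lesssim zV$. Conditioning also on $J(j-1)$ can only increase the mean square of $P(A_j\mid Y_{1:\tau})$. Lemma 3 and $V^2\le zV$ therefore give

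$$E\zeta_j^2\lesssim zV+\max_a\int\frac{g_a^2}{f_a^z}. \tag{12}$$

Here $f_a^z$ is the density of $Y_{1:\ell}$ under $Q_z$ started from $a$, and $g_a$ is the part of it contributed by $A_1$.

**Step 3: comparison with $V$.** Let $f_a,f_\pi$ be the densities of $Y_{1:\ell}$ under $\tilde Q$. Let $f_a^+$ be the part of $f_a$ due to paths with at least two special jumps, so that $\int\kappa_1f_a^+\lesssim\pi_i^2\ell^2$.

Changing the diagonal alters path weights by a factor at most $e^{C\pi_i\ell}\le C$. Comparing paths with at most one special jump gives

$$f_a^z\gtrsim z(f_a-f_a^+).$$

This also holds when $z_0=0$.

Write $g_a=g'+g''$, where $g'$ comes from paths with exactly one special jump in $[0,\ell]$. Then

$$\int\frac{(g'')^2}{f_a^z}\le\int g''\lesssim z^2\pi_i^2\ell\lesssim zV\ell,\qquad\text{and}\qquad g'\lesssim z\pi_i\kappa_1f_i.$$

For the second bound, the time $t\in(0,1]$ of the special jump has density at most $z\pi_i$. Replace the path before $t$ by the path that stays in $i$. That path has probability at least $c$ when the chain starts from $i$, and the replacement changes the density of $Y_1$ by at most a factor $\kappa_1$. After $t$ there is no special jump, so the weights under $Q_z$ and $\tilde Q$ are comparable.

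On the set where $f_a^+\le f_a/2$, these bounds and (4) give

$$\frac{(g')^2}{f_a^z}\lesssim z\kappa_1\frac{(\pi_if_i)^2}{f_\pi}.$$

Each of $f_i,f_\pi$ is within a factor $\kappa_1$ of the corresponding marginal density of $Y_{2:\ell}$. Integrating out $Y_1$ bounds the integral of the right side by

$$Cz\,E\big[P(J(0)=i\mid Y_{2:\ell})^2\big]\le CzV,$$

where the expectation refers to the stationary process $(\tilde Q,d)$.

On the complementary set, again by (4),

$$\frac{(g')^2}{f_a^z}\le g'\lesssim z\kappa_1f_\pi\lesssim z\kappa_1f_a\le2z\kappa_1f_a^+.$$

The integral of this is $O(z\pi_i^2\ell^2)=O(zV\ell^2)$. Thus (12) gives $E\zeta_j^2\lesssim zV\ell^2$.

Use this bound at lags up to $\ell$, and (11) beyond. We obtain $E(\sum_j\zeta_j)^2\lesssim\tau zV\ell^3$. The derivative in $z$ of the density of $P^z$ therefore has $L^1$ norm at most $C\sqrt{\tau V\ell^3/z}$. Integrating over $z$ proves (10).

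**Step 4: a distant alternative.** For $z>0$, $Q_z$ is irreducible and within $O(\pi_i)$ of $\tilde Q$. By uniform continuity of the spectrum, it satisfies (A3) with $2H$. Its stationary vector $\pi^z$ obeys

$$\pi^z-\pi=\pi^z(Q_z-\tilde Q)\int_0^\infty(e^{\tilde Qt}-\mathbf e\pi)\,dt=O(\pi_i).$$

Let $\theta_z\in\Theta(2mH)$ be the time reversal of the stationary process $(Q_z,d)$. By (10), its law of $Y_{1:\tau}$ is within $1/40$ of that of $\theta$ for every $z\in(0,mH]$, provided $c$ is small.

The rate from $i$ to $1$ in $\theta_z$ is $r(z)=\pi_1^z\,z\pi_i/\pi_i^z$. Since $\pi_i^z\lesssim\pi_i$, we have $r(1)\ge c_1$ for a constant $c_1\le1/H$. There are two cases.

- If $r(z)\le c_1/2$ for some $z$, then $\Delta(\theta_1,\theta_z)\ge c_1/2$, because by (A2) every nontrivial relabelling costs at least $1/H$. One of these two processes is at distance at least $c_1/4$ from $\theta$.
- Otherwise $\pi_i^z\to0$ as $z\to0$. Choose $z$ so small that $\theta_z$ visits $i$ during $[0,\tau]$ with probability at most $1/40$. Increase $d_1(i)$ by $1/(3H)$. This changes the law of $Y_{1:\tau}$ by at most $1/40$, and gives $\theta'\in\Theta(2mH)$ with $\Delta(\theta,\theta')\ge1/(3H)$. $\square$

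We can now state (2) precisely. Let $n(\theta,\varepsilon)$ be the least $n$ for which the law of the sample under $\theta$ is at total variation distance at least $1/2$ from its law under every $\theta'\in\Theta(2mH)$ with $\Delta(\theta,\theta')\ge\varepsilon$.

**Corollary 1.** *For every $\theta\in\Theta(H)$ and $0<\varepsilon\le c_0$,*

$$\frac{c}{V\log^3(2/V)}\le n(\theta,\varepsilon)\le C\,\frac{\varepsilon^{-2}+\log(2/V)}{V}.$$

*Proof.* The lower bound is Theorem 3. For the upper bound, fix such a $\theta'$. Lemma 2(a) gives $\sum_{j<S_n}h_j^2\gtrsim\varepsilon^2\mathcal N$. By (8) and (9), the event $\{R_{S_n}<1/10\}$ has probability at least $9/10$ under $\theta$ once $n$ exceeds the stated bound. Its probability under $\theta'$ is at most $1/10$. $\square$

## 4. Comparison with moments matching

### 4.1. The sample size of a moments matching method

A *list of moments* is a vector-valued function $g$ of $L$ consecutive pairs $(T_j,B_j)$ that is polynomial in the times for each choice of batch sizes. Let $\Sigma$ be the sum of $g$ over all $n-L+1$ positions in the sample. The *moment summary* consists of $\Sigma$ together with the first $L$ and last $L$ pairs. Including these pairs covers the usual conventions at the ends of the sample. The algorithm of Yera et al. (2019a) uses only such a summary, with $L=2$.

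**Theorem 4.** *Let $\theta\in\Theta(H)$.*

*(a) There is $\theta'\in\Theta(2mH)$ with $\Delta(\theta,\theta')\ge c$ such that, for every list $g$, the two laws of the moment summary are within $1/10$ in total variation whenever $n\pi_*^2\le c_g$. The constant $c_g>0$ depends only on $g,m,K,H$.*

*(b) For one list depending only on $m$ and $K$, a moments matching estimator $\check\theta$ satisfies $E\Delta(\check\theta,\theta)\le C/(\pi_*\sqrt n)$.*

*Proof.* (a) Let $\pi_i=\pi_*$. Obtain $\theta'$ by multiplying row $i$ of every rate matrix by $1+\epsilon$. For a small constant $\epsilon$, we have $\theta'\in\Theta(2mH)$ and $\Delta\ge\epsilon/H$. In the rest of this part, constants may depend on $g$.

The stationary vectors differ by $O(\pi_i)$, so at that cost we start both processes from $\pi$. Couple them with the same sequence of transitions and events, dividing the holding times in $i$ by $1+\epsilon$. The batch sizes agree. If $O_j$ is the part of $T_j$ spent in $i$, then $0\le T_j-T'_j\le O_j$. For fixed $q$,

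$$P(O_j>0)\lesssim\pi_i,\qquad E\Big[O_j\Big(1+\sum_{|l-j|<L}T_l\Big)^q\Big]\lesssim\pi_i. \tag{13}$$

To see this, note that the invariant law $\phi$ of the state at events is proportional to $\pi\sum_{k\ge1}D_k$, so $\phi\asymp\pi$ entrywise. The state at any event therefore has law at most $C\pi$, and it is enough to consider $j\le L$. Given the hidden path, $S_{2L}$ has a uniformly exponential tail. Finally, $P(J(t)=i)=\pi_i$, and entries into $i$ occur at mean rate $O(\pi_i)$. Integrating over $t$ gives (13).

It follows that $E\|\Sigma-\Sigma'\|\lesssim n\pi_i$, and that the first and last $L$ pairs agree except with probability $O(\pi_i)$. We now show that sampling fluctuations hide the shift $\Sigma-\Sigma'$.

For a word of $2L-1$ pairs, differentiate the sum of its $L$ terms $g$ with respect to the middle time. Let $W$ be the span of all such derivatives. When the end pairs agree, integration along the segment between the two traces shows that $\Sigma-\Sigma'\in W$. If $W=\{0\}$, the summaries then agree.

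Otherwise choose words whose derivatives form a basis of $W$. Concatenate them into a word of length $k$. Let $x$ denote its middle times and $y$ its other times, with chosen values $x^\circ,y^\circ$. Let $\Phi(x,y)\in W$ be the change in $\Sigma$ caused by replacing $x^\circ$ by $x$. It does not depend on anything outside the word.

The map $(x,y)\mapsto(\Phi,y)$ is a local diffeomorphism at $(x^\circ,y^\circ)$. Consider $k$ independent exponential times with a common rate in $[c,C]$. Their law therefore contains, with weight at least $c$, a component under which $\Phi$ is uniform on a fixed cube of $W$ and independent of $y$.

Choose $a\ne i$ with $\pi_a\ge1/m$. Cut the interior of the sample into blocks of $k+1$ events. Call a block *clean* if its first event occurs in $a$, and the next $k$ events follow without a change of state and have the prescribed batch sizes. By Lemma 1, each block is clean with conditional probability at least $c$.

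Given the sequence of transitions and events, the last $k$ times of a clean block are independent exponentials, shared by both traces. Let $N$ count the clean blocks in which the uniform component is selected. Then $P(N<cn)\lesssim e^{-cn}$.

Condition on everything except the $N$ values of $\Phi$. Then $\Sigma$ and $\Sigma'$ are fixed translates of one sum of $N$ independent uniform vectors. Its coordinates are independent and unimodal, with densities $O(N^{-1/2})$. When the end pairs agree, the conditional total variation distance is therefore $O(\|\Sigma-\Sigma'\|/\sqrt N)$. Altogether,

$$\mathrm{TV}\lesssim\pi_i\sqrt n+e^{-cn}.$$

This proves (a) for $n$ above a constant. For smaller $n$, use $\mathrm{TV}\lesssim n\pi_i$, which follows from (13).

(b) Take all products $\prod_{j\le r}T_j^{a_j}1_{\{B_j=k_j\}}$ with $r\le16m$ and $0\le a_j<2m$. Under an initial law $\nu$, their expectations are

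$$\nu\prod_{j\le r}\big[a_j!\,(-D_0)^{-a_j-1}D_{k_j}\big]\mathbf e.$$

Choose $\check\theta$ satisfying (A1), together with an initial law, to minimize the largest deviation from the empirical averages. Let $\eta$ be that deviation for $(\theta,\phi)$. By Lemma 1, the state at events reaches a most probable state in one step with probability at least $c$. This chain is uniformly ergodic, so $E\eta\lesssim n^{-1/2}$. The fitted and true moments differ by at most $2\eta$.

The block-diagonal matrix $X=\operatorname{diag}((-D_0)^{-1},(-\check D_0)^{-1})$ and its inverse are bounded. By Cayley–Hamilton, $I$ and $X^{-1}$ are linear combinations of $X,\dots,X^{2m}$ with bounded coefficients. Hence the quantities $\nu D_{k_1}\cdots D_{k_r}\mathbf e$ agree within $O(\eta)$ for the two models. The same holds with one $D_0$ inserted before any factor.

This gives (5) and (6), with $\eta$ in place of $h$, for the polynomials used in Lemma 2. The rest of that proof yields $\phi_i\Delta(\check\theta,\theta)\lesssim\eta$ for some $i$. Since $\phi_i\gtrsim\pi_*$, the result follows. $\square$

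### 4.2. The coefficient of variation and the autocorrelation

A stationary process and its time reversal have the same inter-event distribution, autocorrelations and count distributions, and the same vector $\pi$. Their sample sizes can nevertheless be far apart.

**Theorem 5.** *Fix $0<\gamma<1$ and let $K=1$. Let $\theta_p$ have the cycle $1\to2\to3\to1$ with transition rates $p,1,1$, and event rates $1,A,2$ in states $1,2,3$, where $A=4+6/\gamma$. Let $\tilde\theta_p$ be its time reversal. As $p\to0$, both stay in one class $\Theta(H)$, and*

$$\pi_*\asymp p,\qquad V(\theta_p)\gtrsim p^{1+\gamma},\qquad V(\tilde\theta_p)\asymp p^2,$$

*with constants depending on $\gamma$.*

*Proof.* We have $\pi=(1,p,p)/(1+2p)$, and the nonzero eigenvalues have real part $-1-p/2$. The reversal has the cycle $1\to3\to2\to1$, again with rates $p,1,1$.

For $\theta_p$, put $t=(\gamma/3)\log(1/p)$. Let $F$ be the event that $[-t,0]$ contains at least $At/2$ events. Staying in state $2$ gives $P(F,J(0)=2)\gtrsim pe^{-t}$. The chain stays in state $1$ throughout $[-t,0]$ except with probability $O(p(1+t))$. Also,

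$$P(\mathrm{Poisson}(t)\ge At/2)\le e^{(2-A/2)t}=p.$$

By Cauchy–Schwarz,

$$V_2\ge\frac{P(F,J(0)=2)^2}{P(F)}\gtrsim\frac{p^{1+2\gamma/3}}{1+t}\gtrsim p^{1+\gamma}.$$

Predicting one time unit ahead and using Jensen's inequality gives $V_3\ge((e^Q)_{23})^2V_2\gtrsim V_2$. Finally, $V_1\ge\pi_1^2$.

For $\tilde\theta_p$, let $A_k$, $k\ge0$, be the event that the chain enters state $3$ during $(-k-1,-k]$ and stays there until time $0$. Given the past up to time $-k-1$, its probability is at most $pe^{-k}$. Let $R$ be the likelihood ratio on $[-k,0]$ of a Poisson process of rate $2$ to one of rate $1$.

Compare $A_k$ with the paths that stay in state $1$ on $[-k,0]$. By (3) and Lemma 1,

$$P(A_k\mid\text{past events})\lesssim p\,\kappa_{-k}\,e^{-(1-p)k}R.$$

The mean of $R$ under rate $2$ is $e^k$. Consequently,

$$E\big[P(A_k\mid\text{past events})^2\big]=E\big[P(A_k\mid\text{past events})1_{A_k}\big]\lesssim p^2e^{-(1-p)k}.$$

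Minkowski's inequality gives $V_3\lesssim p^2$, and $V\ge\pi_*^2$ gives the reverse bound. $\square$

Up to logarithmic factors, maximum likelihood therefore fits $\theta_p$ from $p^{-1-\gamma}$ events, whereas any fixed list of moments needs $p^{-2}$. For $\tilde\theta_p$, every method needs $p^{-2}$. In $\theta_p$ the quiet state $3$ is announced by the burst before it. In $\tilde\theta_p$ the burst comes afterwards, and reveals nothing about possible visits to state $3$ that end without one.

## 5. Conclusions

For a *BMMPP* of any fixed order with bounded, separated rates and a spectral gap, the number of events needed to determine the rate matrices is $1/V$, up to logarithmic factors. Maximum likelihood attains this size, and the fitted filter indicates whether it has been reached. Matching a fixed list of moments requires order $\pi_*^{-2}$ events. Neither the coefficient of variation nor the autocorrelations determine the required sample size.

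Several problems remain open. The logarithmic factors in (2) do not match. The constants come from compactness arguments, so a numerical rule based on $\hat{\mathcal N}$ would need calibration. Theorem 1 holds without a spectral gap, but we have no converse in that generality, and no characterization when event rates coalesce. Our error is absolute, and relative accuracy for very small rates is a different question. Finally, the results concern a global maximizer of the likelihood, and do not show that the EM algorithm finds one.
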